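# Conditional Predictive Inference for Missing Outcomes with Unseen Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction sets for a batch of $m$ missing outcomes whose average coverage must hold conditionally on the features of the batch, or on bins of these features. Existing distribution-free methods for this guarantee return trivial sets unless most test bins also occur among the $n$ calibration points. We show that this requirement is unnecessary, and we determine what replaces it. Our procedure gives signed weights to the bins according to how often they are repeated in the calibration sample. It has finite-sample coverage, both in expectation and with high probability. For every distribution and every batch, we identify up to constants the smallest distance from the oracle sets that a valid procedure can achieve. For continuous features with a known propensity score, conditioning on a grid of $M$ bins is asymptotically free exactly when $M=o(n\min\{\sqrt m,n\})$, whereas existing methods need $M=O(n)$. For discrete features with an unknown propensity score and no model for the feature distribution, we find the exact limiting cost of feature-conditional coverage. It is a step function of the sample size exponent, its values are Christoffel numbers, and one adaptive procedure attains it. In particular, the guarantee can hold with finite prediction sets when the fraction of test features seen in calibration tends to zero.

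## 1 Introduction

Suppose that we observe labeled calibration points $(X_i,Y_i)_{i\le n}$ and the features $(X_{n+j})_{j\le m}$ of $m$ individuals whose outcomes are missing at random. Lee, Dobriban and Tchetgen Tchetgen (2024) propose to require that prediction sets $\widehat C_1,\dots,\widehat C_m$ be reliable for these particular individuals:

$$
\mathbb E\Big[\frac1m\sum_{j=1}^m \mathbf 1\{Y_{n+j}\in\widehat C_j\}\ \Big|\ X_{n+1},\dots,X_{n+m}\Big]\ge 1-\alpha\quad\text{almost surely.}\tag{1}
$$

For nonatomic features, informative distribution-free sets cannot satisfy (1), even when $m=1$ (Vovk, 2012; Lei and Wasserman, 2014). Lee et al. attain (1) for discrete features. For general features, their procedure pro-CP conditions on bins of the propensity score instead. They leave open how the bins are best chosen, and how to control the realized coverage with high probability.

Both of their procedures threshold a score at a weighted quantile, and a test point whose bin is absent from the calibration sample places all its weight at $+\infty$. The sets are therefore trivial once more than a fraction $\alpha$ of the test points lie in unseen bins. With $M$ comparable bins, this forces $n\gtrsim M$. The restriction looks unavoidable, since a distribution-free model does not link the outcomes in one bin to those in another. It is indeed unavoidable if we also condition on the calibration features, because the outcome distribution in the unseen bins could then be anything.

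However, (1) averages over the calibration features, and it averages over the batch. The test bins that are seen form a random subsample of the batch with unknown inclusion probabilities. The danger is that some of these probabilities are nearly zero, so that part of the batch is hidden from us. This danger can be bounded from the data. A distribution that hides some bins must concentrate on the others, and this produces extra *collisions*, that is, calibration points that share a bin. We turn this observation into a procedure and prove that it is optimal.

### 1.1 Main contributions

1. **Finite-sample coverage with unseen bins.** We introduce collision-corrected prediction sets, which control the conditional coverage in expectation or with high probability (Theorem 1). They can use a pilot estimate of the bin probabilities, and their validity does not depend on its accuracy.

2. **The optimal error at every distribution and batch.** Let $q_c$ be the fraction of the batch in bin $c$, and let $p_c$ be the calibration probability of that bin. We show that the smallest attainable distance from the oracle sets is of order
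$$
\Delta(q,p)=\max\Big\{\sum_c q_c\pi_c:\ 0\le\pi_c\le1,\ \ \sum_c\pi_c^2\min\{np_c,(np_c)^2\}\le1\Big\}.\tag{2}
$$
The lower bound applies to all valid procedures, including those designed for the distribution at hand (Theorem 2).

3. **The finest binning of continuous features.** With a known propensity score and no smoothness assumptions, the oracle sets can be approached conditionally on a grid of $M$ bins if and only if $M=o(n\min\{\sqrt m,n\})$ (Corollary 1). The limit is $n$ bins for one test point, $n^{3/2}$ bins for $n$ test points, and $n^2$ bins for very large batches. Simultaneous inference thus permits polynomially finer conditioning than inference on a single outcome.

4. **The exact cost without a pilot estimate.** For discrete features with unstructured probabilities, we determine when (1) is attainable with finite sets, and how much they must overcover (Theorem 3). For example, take $\alpha=0.1$, $m=M$, and probabilities proportional to independent uniform weights. Finite sets first become possible at $n=M^{5/6}$.

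### 1.2 Problem setting

Let $A$ indicate that the outcome is observed, and write $p_{A|X}(x)=\mathbb P\{A=1\mid X=x\}$ for the propensity score. All data points are independent, with

$$
(X_i,Y_i)\sim P_{X|A=1}\times P_{Y|X}\quad(i\le n),\qquad (X_{n+j},Y_{n+j})\sim P_{X|A=0}\times P_{Y|X}\quad(j\le m).\tag{3}
$$

A procedure maps the calibration data, the test features and independent auxiliary randomness to sets $\widehat C_j\subset\mathcal Y$. We fix a score $s:\mathcal X\times\mathcal Y\to\mathbb R$, trained on separate data. We also fix a map $b$ from $\mathcal X$ to a countable set of bins, and write $B_i=b(X_i)$.

### 1.3 Related work

The limits of conditional coverage for one test point are studied by Vovk (2012), Lei and Wasserman (2014) and Barber et al. (2021). Gibbs et al. (2025) develop relaxed guarantees. Weighted conformal prediction (Tibshirani et al., 2019) gives marginal coverage under a known covariate shift. For shifts in group proportions, Bhattacharyya and Barber (2024) show that one calibration point per group can suffice. Like pro-CP, their method puts the weight of unseen groups at $+\infty$.

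Lee and Barber (2021) discovered a related phenomenon for a different target. Distribution-free confidence intervals for $\mathbb E[Y\mid X]$ can shrink when the support size is $o(n^2)$, because of collisions. Their guarantee is marginal over the test feature, and their lower bound comes from uncertainty about $P_{Y|X}$. In the sparse regime, our lower bounds come from uncertainty about the feature distribution.

The closest antecedent of our weights is the work of Lee and Weidner (2021). They bound average treatment effects by polynomials in the propensity score, which are valid for any reference propensity score and tight when the reference is correct. Our squared correction is the analogous device for Poisson counts. We add a self-bounding variance condition, which gives finite-sample validity over all distributions, and we prove matching lower bounds.

Signed weights on counts go back to Good and Toulmin (1956). Moment matching and polynomial approximation are standard tools for estimating the unseen (Mao and Lindsay, 2007; Wu and Yang, 2019; Polyanskiy and Wu, 2019). Zeng et al. (2024) use them to show that uniformly consistent estimation of a treatment effect with $M$ categories requires $n\gg M/\log M$. Our one-sided, instance-wise viewpoint is influenced by Donoho (1988) and Valiant and Valiant (2017). The description of the largest atom compatible with given moments is classical (Akhiezer, 1965), and we prove the version that we use.

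### 1.4 Notations

We write $[n]=\{1,\dots,n\}$, $a\wedge a'=\min\{a,a'\}$ and $\varphi(x)=x\wedge x^2$. The symbol $\triangle$ denotes symmetric difference, and $\mathrm{leb}$ denotes Lebesgue measure. Distribution functions equal one at $+\infty$, and $\inf\emptyset=+\infty$.

## 2 Main results

### 2.1 Inferential targets

We call a procedure *valid* for a model of the form (3) if

$$
\mathbb E\Big[\frac1m\sum_{j=1}^m \mathbf 1\{Y_{n+j}\in\widehat C_j\}\ \Big|\ B_{n+1},\dots,B_{n+m}\Big]\ge 1-\alpha\quad\text{almost surely.}\tag{4}
$$

If $\mathcal X$ is countable and $b$ is the identity, this is the feature-conditional guarantee (1).

Except in Section 2.4, we condition on the test bins throughout. Let $T$ be the set of distinct test bins. For $c\in T$, let $q_c$ be the fraction of test points in $c$, and let $p_c=\mathbb P\{b(X)=c\mid A=1\}$. Let $F_c$ and $G_c$ be the distribution functions of the score in bin $c$ under $A=0$ and $A=1$, respectively, with $G_c=F_c$ if $p_c=0$. Define

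$$
F=\sum_{c\in T}q_cF_c,\qquad G=\sum_{c\in T}q_cG_c,\qquad \varepsilon_b=\sum_{c\in T}q_c\sup_t|F_c(t)-G_c(t)|.
$$

The imbalance $\varepsilon_b$ measures how far binning violates missingness at random. It is controlled in three settings.

- If the propensity score is constant on bins, then $\varepsilon_b=0$. This covers discrete features with an arbitrary unknown propensity score. It also covers any binning when there is no shift.
- If the propensity score is known and the odds $w=(1-p_{A|X})/p_{A|X}$ are bounded, we can use rejection sampling, as in Park et al. (2022). Keep each calibration point with probability $w(X_i)/\sup w$, and move the others to a dummy bin. Then $\varepsilon_b=0$ for any binning, with $p_c$ now the probability of being kept in bin $c$.
- If $b$ refines the propensity score $\varepsilon$-discretization of Lee et al. (2024), then $\varepsilon_b\le\varepsilon$ by their Lemma 1.

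Coverage alone does not measure quality, since one can randomize between $\emptyset$ and $\mathcal Y$. We therefore compare with an oracle. When $F$ is continuous, choose $t^*$ with $F(t^*)=1-\alpha$, and let $C^*(x)=\{y:s(x,y)\le t^*\}$. The *error* of a procedure is

$$
L=\mathbb E\Big[\frac1m\sum_{j=1}^m\mathbf 1\{Y_{n+j}\in\widehat C_j\triangle C^*(X_{n+j})\}\ \Big|\ \text{calibration data, auxiliary randomness, test bins}\Big].
$$

For sets of the form $\{y:s(X_{n+j},y)\le\hat t\}$, where $\hat t$ depends on the test data only through the bins, $L=|F(\hat t)-(1-\alpha)|$.

### 2.2 Collision-corrected prediction sets

A *correction* is either a polynomial $\psi$ that is nonnegative on $[0,\infty)$ with $\psi(0)=1$, or the function $\psi(u)=e^u$. Define

$$
h_\psi(j)=1-\psi^{(j)}(0),\qquad \beta_\psi(u)=e^{-u}\psi(u).
$$

A bin that is seen $j$ times will have its weight multiplied by $h_\psi(j)$. We have $h_\psi(0)=0$, and Taylor expansion gives, for $N_u\sim\mathrm{Poisson}(u)$,

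$$
\mathbb E\,h_\psi(N_u)=1-\beta_\psi(u)\le1\qquad\text{for all }u\ge0.\tag{5}
$$

Thus a bin never receives more than its due weight on average, whatever its probability. The choice $\psi=1$ gives weight one to every seen bin, and $\psi=e^u$ discards the bin. The basic new choice is $\psi(u)=(1-u/z)^2$, where $z$ is a guess for the expected count. It gives

$$
h_\psi(1)=1+2/z,\qquad h_\psi(2)=1-2/z^2,\qquad h_\psi(j)=1\quad(j\ge3).
$$

For small $z$, the bins seen once stand in for the unseen bins, and collisions are penalized. The bias $\beta_\psi(u)$ vanishes at $u=z$.

Let $V(\psi)$ be the smallest number $V\ge0$ such that

$$
h_\psi(j)\le V\ \text{ for all }j,\qquad \mathbb E\,h_\psi(N_u)^2\le V\,(1+\beta_\psi(u))\ \text{ for all }u\ge0.\tag{6}
$$

This number is finite, and it is zero only for $\psi=e^u$. The term $\beta_\psi(u)$ in (6) is essential. It allows a large variance at those rates $u$ where the weights are also very conservative.

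**Lemma 1.** *Let $r$ be a polynomial of degree $k$ with $r(0)=1$. There is a constant $C_r$ such that, for all $z\in(0,1]$, the correction $\psi(u)=r(u/z)^2$ satisfies $V(\psi)\le C_rz^{-2k}$.*

**Algorithm 1: Collision-corrected prediction.**

**Input:** For each $c\in T$, an integer $\ell_c\ge1$ and a correction $\psi_c$; a margin $\kappa$. These may depend on the test bins and on independent data.

**Step 1:** Compute $\sigma^2=\sum_cq_c^2V(\psi_c)/\ell_c$. Replace $\psi_c$ by $e^u$ whenever $q_cV(\psi_c)/\ell_c>\sigma$.

**Step 2:** Draw $N\sim\mathrm{Poisson}(n/2)$. If $N>n$, or $\sigma=0$, or $\kappa>\alpha$, set $\hat t=+\infty$ and skip Steps 3 and 4.

**Step 3:** Among the first $N$ calibration points, assign each point in a bin $c\in T$ to one of $\ell_c$ cells, independently and uniformly. Let $N_{ci}$ be the count in cell $(c,i)$. Let $\widehat G_{ci}$ be the empirical distribution function of its scores, set to zero if the cell is empty.

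**Step 4:** Compute
$$
\widehat G(t)=\sum_{c\in T}\frac{q_c}{\ell_c}\sum_{i=1}^{\ell_c}h_{\psi_c}(N_{ci})\widehat G_{ci}(t),\qquad \hat t=\inf\{t:\widehat G(t')\ge1-\alpha+\kappa\text{ for all }t'\ge t\}.
$$

**Return:** $\widehat C_j=\{y:s(X_{n+j},y)\le\hat t\}$ for $j\in[m]$.

In terms of the input corrections, define the total bias

$$
D=\sum_{c\in T}q_c\,\beta_{\psi_c}\big(np_c/(2\ell_c)\big).
$$

**Theorem 1 (Coverage and accuracy).** *For every model (3), the following hold conditionally on the test bins and the inputs.*

*(a) If $\kappa=2\sigma$, the expected fraction of covered outcomes is at least $1-\alpha-\varepsilon_b$. In particular, the procedure is valid whenever $\varepsilon_b=0$.*

*(b) If $\delta\in(0,1)$ and $\kappa=\sigma(1+\log(2/\delta))+\sqrt{\log(2/\delta)/(2m)}$, then*
$$
\mathbb P\Big\{\frac1m\sum_{j=1}^m\mathbf 1\{Y_{n+j}\in\widehat C_j\}\ge1-\alpha-\varepsilon_b\Big\}\ge1-\delta.
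$$

*(c) If $\varepsilon_b=0$ and $F$ is continuous, then for every $\kappa\ge0$,*
$$
(\mathbb EL^2)^{1/2}\le3D+7\sigma+\kappa+e^{-n/12}.
$$

Part (b) is the high-probability guarantee discussed by Lee et al. (2024). It allows any missingness rate, and the imbalance does not accumulate over the test points. From now on, we use $\kappa=2\sigma$.

### 2.3 The optimal error for a given distribution and batch

Let $\hat p=(\hat p_c)_{c\in T}$ be any nonnegative pilot estimate of $p$, independent of the calibration points used in Algorithm 1. Write $\varphi_c=\varphi(n\hat p_c)$. We first select a set $T'$ of bins to retain.

If $\sum_c\varphi_c\le1$, let $T'=\emptyset$. Otherwise, put $\pi_c=1\wedge(\theta q_c/\varphi_c)$, with $\pi_c=1$ if $\varphi_c=0$. Choose $\theta>0$ so that $\sum_c\pi_c^2\varphi_c=1$, which is possible by continuity, and let $T'=\{c:\pi_c<1\}$. For $c\in T'$, use

$$
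\ell_c=\lceil n\hat p_c/2\rceil,\qquad z_c=\frac{n\hat p_c}{2\ell_c},\qquad\psi_c(u)=(1-u/z_c)^2.\tag{7}
$$

For the other bins, use $\ell_c=1$ and $\psi_c=e^u$.

The lower bound needs the oracle sets to be nondegenerate.

**Condition 1.** $F$ is continuous, and for some $\gamma\in(0,1/2]$ we have $\gamma\le\mathbb P\{s(X,Y)\le t^*\mid X=x\}\le1-\gamma$ for all $x$ in the test bins.

For a score whose conditional distribution is continuous and does not depend on $x$, this holds with $\gamma=\alpha\wedge(1-\alpha)$.

**Theorem 2 (Instance-wise optimality).** *Fix a model $P$ and a batch of test bins with positive probability, and define $\Delta$ by (2).*

*(a) Suppose that $\varepsilon_b=0$ and $F$ is continuous. For an absolute constant $C$, Algorithm 1 with inputs (7) satisfies, conditionally on $\hat p$,*
$$
(\mathbb E_PL^2)^{1/2}\le C\Big[\Delta(q,\hat p)+\sum_{c\in T'}q_c\Big(1-\frac{p_c}{\hat p_c}\Big)^2\Big]+e^{-n/12}.
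$$

*(b) Suppose that Condition 1 holds. Every procedure that is valid for all models with the same propensity score as $P$ satisfies*
$$
\mathbb E_PL^2\ge\frac{\gamma^5}{32}\,\Delta(q,p)^2-e^{-n/4}.
$$

Taking $\pi_c=n^{-1/2}$ in (2) shows that $\Delta(q,p)\ge n^{-1/2}$. The exponential terms are therefore negligible once $n$ exceeds a constant that depends on $\gamma$.

Now suppose that the propensity score is constant on bins, and use the fixed vector $\hat p=p$ in (a). The resulting procedure is valid for all such models, including those for which this guess is wrong. Hence the best root mean squared error at $P$ among valid procedures is of order $\Delta(q,p)$, with constants depending only on $\gamma$. An inaccurate pilot enters the error quadratically and does not affect validity.

### 2.4 The finest binning of continuous features

Let $\mathcal X=[0,1]^d$, and let $b$ be a regular grid of $M$ cubes. Suppose that the propensity score is known, and that the calibration and test features have fixed densities $f_1$ and $f_0$ with values in $[1/K,K]$. We assume no smoothness. In this subsection, expectations also average over the test bins. Let

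$$
\rho=1\wedge\big[(m\wedge M)\,\varphi(n/M)\big]^{-1/2}.
$$

For $M\ge n$, this equals $1\wedge\{M/(n\sqrt{m\wedge M})\}$.

After rejection sampling, the retained calibration features have subprobability density $g=f_0/\sup(f_0/f_1)$, with values in $[K^{-3},K]$. Estimate $g$ on half of the calibration sample by a histogram with $\lceil n^{1/(2d)}\rceil^d$ cubes, and truncate it to this range. Call the result $\hat g$. Run Algorithm 1 on the other half, with inputs (7) and $\hat p_c=\int_c\hat g$.

**Corollary 1 (Sharp resolution threshold).** *Suppose that Condition 1 holds for every batch, with a fixed $\gamma$. The above procedure is valid for all models with the given propensity score, and for $n\ge2$,*
$$
\mathbb EL\le C_K\big(\rho+\mathbb E\|\hat g-g\|_2^2\big).
$$
*Every procedure that is valid for all these models satisfies $\mathbb EL^2\ge\gamma^5\rho^2/(32K^2)-e^{-n/4}$. Consequently, as $n\to\infty$, there are valid procedures with $L\to0$ in probability if and only if*
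$$
M=o\big(n\,(\sqrt m\wedge n)\big).
$$

The density bounds are used for accuracy only. For $M\gg n$, the fraction of test points in seen bins tends to zero, so methods that put the weight of unseen bins at $+\infty$ are trivial.

### 2.5 Discrete features without a pilot estimate

Corollary 1 uses the geometry of $\mathcal X$ to learn the bin probabilities. We now consider features with no such structure, and we target (1) itself with an unknown propensity score.

Let $\mathcal X$ be countable, let $b$ be the identity, and let the batch consist of $m$ distinct values. Fix a distribution $\mu$ with mean one on a bounded interval $(0,\bar v]$. Give the test values independent weights $v_c\sim\mu$, and give the other values fixed weights with total $M-m\ge0$. The calibration distribution is proportional to the weights, so that $p_c\approx v_c/M$. Below, probabilities include the draw of the weights. This randomness expresses that the labels of the features carry no information about their probabilities. Validity is still required for every model (3).

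Take $\mathcal Y=\mathbb R$. Suppose that the sets $\{y:s(x,y)\le t\}$ have finite length for finite $t$, and that the score has the same continuous distribution function $F$ at all test values. For any procedure, define

$$
\mathrm{cov}=\frac1m\sum_{j=1}^m\mathbb P\{Y_{n+j}\in\widehat C_j\},\qquad\eta=\frac1m\sum_{j=1}^m\mathbb P\{\mathrm{leb}(\widehat C_j)=\infty\}.
$$

The answer involves the Christoffel numbers of $\mu$ at zero,

$$
\omega_k=\min\Big\{\int r^2\,d\mu:\ \deg r\le k,\ r(0)=1\Big\}.
$$

Our procedure learns the correction from the data. Split the calibration sample into two parts of size $n'=\lfloor n/2\rfloor$. Draw $N'\sim\mathrm{Poisson}(n'/2)$, and let $N_c'$ count the value $c$ among the first $N'\wedge n'$ points of the first part. Choose

$$
\hat\psi\in\arg\min\Big\{\sum_{c\in T}q_c\,\psi^{(N'_c)}(0):\ \psi\text{ a polynomial correction},\ \deg\psi\le\lceil\log m\rceil,\ V(\psi)\le\frac m{\log^2m}\Big\}.\tag{8}
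$$

This is a linear objective on a compact convex set. We take $\hat\psi=1$ if $m=1$ or the set is empty. Then run Algorithm 1 on the second part, with $\ell_c=1$ and $\psi_c=\hat\psi$. The procedure does not use $\mu$, $M$ or $k$. By Theorem 1, it satisfies (1) for every model with discrete features.

**Theorem 3 (Exact cost of feature-conditional coverage).** *Let $n,m\to\infty$ with $n/M\to0$, and fix an integer $k\ge0$.*

*(a) If $m(n/M)^{2k}/\log^2m\to\infty$ and $\omega_k<\alpha$, the above procedure satisfies*
$$
\eta\to0,\qquad\limsup\mathrm{cov}\le\frac{1-\alpha}{1-\omega_k}.
$$

*(b) If $m(n/M)^{2k+2}\to0$, every procedure that satisfies (1) for all models has*
$$
\liminf\big[(1-\omega_k)\,\mathrm{cov}+\omega_k\,\eta\big]\ge1-\alpha.
$$
*This remains true if (1) is required only for models without covariate shift.*

Suppose that $n=M\,m^{-1/\tau}$ with $2k<\tau<2k+2$, so that both rate conditions hold. If $\omega_k>\alpha$, at least a fraction $1-\alpha/\omega_k$ of the sets must be infinite in the limit. If $\omega_k<\alpha$, finite sets are possible. Their smallest limiting coverage is then exactly $(1-\alpha)/(1-\omega_k)$, and (8) attains it.

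Taking $r(v)=(1-v/\bar v)^k$ shows that $\omega_k\to0$. So for every $\mu$ and $\alpha$, finite sets are possible with a calibration sample that is smaller than $M$ by a power of the batch size.

As an example, let $\mu$ be uniform on $(0,2]$. Its orthonormal Legendre polynomials have squared values $2j+1$ at zero, so $\omega_k=(k+1)^{-2}$. For $m=M$, $n=M^a$ and $\alpha=0.1$, Theorem 3 gives the following limits.

| Exponent $a$ | $\omega_k$ | Limit for valid procedures |
|---|---|---|
| $(0,1/2)$ | $1$ | at least 90% of sets infinite |
| $(1/2,3/4)$ | $1/4$ | at least 60% of sets infinite |
| $(3/4,5/6)$ | $1/9$ | at least 10% of sets infinite |
| $(5/6,7/8)$ | $1/16$ | finite sets, optimal coverage $0.96$ |
| $(7/8,9/10)$ | $1/25$ | finite sets, optimal coverage $0.9375$ |

## 3 Discussion

We have characterized when coverage conditional on the features or bins of a batch is compatible with informative prediction sets. The test bins need not appear in the calibration sample. What is needed is enough collisions to certify that only a small part of the batch is hidden from it.

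Some questions remain. Theorem 3 does not cover the boundaries between steps, or distributions $\mu$ that change with $m$. With continuous features and an unknown propensity score, the imbalance $\varepsilon_b$ remains in the guarantee. Finally, our procedure is randomized, we have not optimized its constants, and we have not evaluated it empirically. Its advantage should be expected for large batches.

## Appendix: Proofs

We use two Chernoff bounds: $\mathbb P\{\mathrm{Poisson}(n/2)>n\}\le e^{-n/6}$ and $\mathbb P\{\mathrm{Poisson}(2n)<n\}\le e^{-n/4}$. We also use the following property of a finite Poisson process listed in random order. Given that it has at least $n$ points, the first $n$ are i.i.d. from its normalized intensity.

### A.1 Proof of Lemma 1

Write $r(v)^2=\sum_{j=0}^{2k}e_jv^j$. Then $\psi^{(j)}(0)=j!\,e_jz^{-j}$, so $h_\psi(j)\le Cz^{-2k}$, where $C$ denotes a constant depending only on $r$. With $v=u/z$,

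$$
\mathbb E\big[\psi^{(N_u)}(0)^2\big]=e^{-u}\sum_{j=0}^{2k}j!\,e_j^2z^{-j}v^j\le Cz^{-2k}e^{-u}\big(1+r(v)^2\big)\le Cz^{-2k}\big(1+\beta_\psi(u)\big).
$$

The first inequality holds because a polynomial of degree $2k$ is at most a constant multiple of $1+r^2$. The claim follows from $h_\psi(j)^2\le2+2\psi^{(j)}(0)^2$. ∎

### A.2 Proof of Theorem 1

If $\sigma=0$ or $\kappa>\alpha$, the sets are trivial, so (a) and (b) hold. Part (c) also holds, since $L=\alpha$ and either $D=1$ or $\kappa>\alpha$. Assume from now on that $\sigma>0$ and $\kappa\le\alpha$.

Extend the calibration sample to an infinite i.i.d. sequence. Let $\widehat G$ and $t^\circ$ be the result of Steps 3 and 4 applied to its first $N$ points, whether or not $N\le n$. Then $\hat t\ge t^\circ$, with equality except on an event of probability at most $e^{-n/6}$.

Index the cells by $a=(c,i)$, and put $w_a=q_c/\ell_c$, $G_a=G_c$ and $\lambda_a=np_c/(2\ell_c)$. Let $h_a$, $V_a$ and $\beta_a=\beta_{\psi_c}(\lambda_a)$ refer to the corrections after Step 1. The cells are independent, with $N_a\sim\mathrm{Poisson}(\lambda_a)$, and given $N_a$ the scores in cell $a$ are i.i.d. from $G_a$. The bins replaced in Step 1 have total weight at most $\sum_cq_c^2V(\psi_c)/(\ell_c\sigma)=\sigma$. Therefore

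$$
w_aV_a\le\sigma,\qquad\sum_aw_a^2V_a\le\sigma^2,\qquad D':=\sum_aw_a\beta_a\le D+\sigma.\tag{9}
$$

**An exponential bound.** Fix $t$, and let $Z_a=w_ah_a(N_a)\widehat G_a(t)$. By (6) and (9), $Z_a\le\sigma$. Using (5), (6) and $\widehat G_a^2\le\widehat G_a$, we get

$$
\mathbb EZ_a=w_aG_a(t)(1-\beta_a),\qquad\mathbb EZ_a^2\le w_a^2V_aG_a(t)(1+\beta_a)\le w_a^2V_a+\sigma w_aG_a(t)\beta_a.
$$

Since $e^x\le1+x+x^2$ for $x\le1$,

$$
\log\mathbb Ee^{Z_a/\sigma}\le\frac{\mathbb EZ_a}\sigma+\frac{\mathbb EZ_a^2}{\sigma^2}\le\frac{w_aG_a(t)}\sigma+\frac{w_a^2V_a}{\sigma^2}.
$$

The terms involving $\beta_a$ have cancelled. Summing over the cells gives

$$
\mathbb E\exp\{(\widehat G(t)-G(t))/\sigma\}\le e.\tag{10}
$$

The same argument applies to the left limits $\widehat G(t-)$ and $G(t-)$, including at $t=+\infty$.

For $y\in(0,1]$, let $t_y=\inf\{t:G(t)\ge y\}$, so that $G(t_y-)\le y$. If $G(t^\circ)<y$, then $t^\circ<t_y$, and hence $\widehat G(t_y-)\ge1-\alpha+\kappa$. By (10) and Markov's inequality,

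$$
\mathbb P\{G(\hat t)<y\}\le\exp\{1-(1-\alpha+\kappa-y)/\sigma\}\qquad\text{for all }y\le1.\tag{11}
$$

**Parts (a) and (b).** Given $\hat t$ and the test bins, the coverage indicators are independent, and their average has mean $F(\hat t)\ge G(\hat t)-\varepsilon_b$.

Let $Z=(1-\alpha+\kappa-G(\hat t))/\sigma$. Since $\kappa\le\alpha$, (11) gives $\mathbb P\{Z>x\}\le1\wedge e^{1-x}$ for all $x\ge0$. Thus $\mathbb EZ\le2$, which proves (a).

For (b), apply (11) with $y=1-\alpha+\sqrt{\log(2/\delta)/(2m)}$. This gives $G(\hat t)\ge y$ except with probability $\delta/2$. Hoeffding's inequality for the coverage indicators accounts for the remaining $\delta/2$.

**Part (c).** Now $G_c=F_c$ for all $c\in T$. Let $W=\sup_t|\widehat G(t)-\mathbb E\widehat G(t)|$.

Draw one score $S_a^*$ uniformly from each nonempty cell, and let $S_a^*$ be arbitrary for empty cells. Then $\widehat G(t)$ is the conditional expectation, given the data, of $\sum_aw_ah_a(N_a)\mathbf 1\{S_a^*\le t\}$. By Jensen's inequality and symmetrization with independent random signs $\epsilon_a$,

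$$
\|W\|_2\le2\,\Big\|\sup_t\Big|\sum_a\epsilon_aw_ah_a(N_a)\mathbf 1\{S_a^*\le t\}\Big|\Big\|_2.
$$

Order the cells by $S_a^*$. The inner sums are then partial sums of a martingale in the signs. Doob's inequality, (6) and (9) yield

$$
\|W\|_2\le4\Big(\sum_aw_a^2\,\mathbb Eh_a(N_a)^2\Big)^{1/2}\le4\sqrt{\sigma^2+\sigma D'}\le4\sigma+2D'.\tag{12}
$$

For all $t$, we have $F(t)-D'\le\mathbb E\widehat G(t)\le F(t)$. Hence $\widehat G(t)\ge1-\alpha+\kappa$ whenever $F(t)\ge1-\alpha+\kappa+D'+W$. As $F$ is continuous, $F(t^\circ)\le1-\alpha+\kappa+D'+W$.

Conversely, if $t^\circ<\infty$, right-continuity gives $\widehat G(t^\circ)\ge1-\alpha+\kappa$, so $F(t^\circ)\ge1-\alpha-W$. This also holds if $t^\circ=\infty$.

Thus $L\le\kappa+D'+W+\mathbf 1\{N>n\}$, and (9) and (12) complete the proof. ∎

### A.3 Proof of Theorem 2

**Part (a).** Write $\hat\Delta=\Delta(q,\hat p)$. If $\sum_c\varphi_c\le1$, then $\hat\Delta=1$ and there is nothing to prove. Otherwise, let

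$$
R=\sum_{c\notin T'}q_c,\qquad Q=\sum_{c\in T'}q_c^2/\varphi_c.
$$

The vector $\pi$ used to define $T'$ is feasible in (2), so $R+\theta Q\le\hat\Delta$. Since $\varphi_c\le\theta q_c$ outside $T'$,

$$
1=\sum_c\pi_c^2\varphi_c\le\theta^2Q+\theta R\le\theta\hat\Delta.
$$

It follows that $R\le\hat\Delta$ and $Q\le\hat\Delta/\theta\le\hat\Delta^2$.

For $c\in T'$, we have $z_c\in(0,1]$, so Lemma 1 with $r(v)=1-v$ gives

$$
\frac{V(\psi_c)}{\ell_c}\le\frac{4C_r\ell_c}{(n\hat p_c)^2}\le\frac{4C_r}{\varphi_c}.
$$

The last step uses $\ell_c=1$ if $n\hat p_c\le2$, and $\ell_c\le n\hat p_c$ otherwise. Hence $\sigma\le2\sqrt{C_r}\,\hat\Delta$. Also $D\le R+\sum_{c\in T'}q_c(1-p_c/\hat p_c)^2$. Theorem 1(c) proves the claim.

**Part (b).** Let $\pi^*$ attain the maximum in (2), and put $\pi_c=\sqrt\gamma\,\pi_c^*/4$. We construct alternatives that are hard to distinguish from $P$ and under which the oracle sets undercover.

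For $x$ in a test bin, define

$$
g_*(x,y)=\frac{\mathbf 1\{s(x,y)>t^*\}}{\mathbb P\{s(X,Y)>t^*\mid X=x\}}.
$$

Condition 1 gives $g_*\le1/\gamma$ and $\mathbb E[(g_*-1)^2\mid X]\le1/\gamma$. Call $c\in T$ *light* if $np_c\le1$, and *heavy* otherwise. Perturb $P$ independently in each test bin as follows.

- In a light bin, draw $\xi_c\sim\mathrm{Bernoulli}(\pi_c)$, and multiply the feature distribution by $1+\zeta_c=(1-\xi_c)/(1-\pi_c)$.
- In a heavy bin, set $\xi_c=\pi_c$, and leave the feature distribution unchanged.
- In both cases, multiply the conditional density of $Y$ by $1-\xi_c+\xi_cg_*$.

The propensity score is kept fixed. For the moment, replace each zero multiplier of the feature distribution by a small positive number, and normalize. This gives a model $P^\xi$ in which the batch has positive probability. The law of the test features given their bins is the same as under $P$.

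Regard $L$ as a fixed function of the calibration data and auxiliary randomness, defined using the test distribution of $P$. Under $P^\xi$, the oracle sets have coverage

$$
\sum_cq_c(1-\xi_c)F_c(t^*)\le1-\alpha-\gamma\sum_cq_c\xi_c.
$$

The conditional density of each test outcome relative to $P$ is at most $1/\gamma$. Given the calibration data and auxiliary randomness, the sets $\widehat C_j\setminus C^*(X_{n+j})$ therefore add at most $L/\gamma$ to the coverage. Validity implies

$$
\mathbb E_{P^\xi}L\ge\gamma^2\sum_cq_c\xi_c.\tag{13}
$$

Let $\Pi_0$ be the law of a Poisson process whose intensity is $2n$ times the calibration distribution of $P$. Let $\Pi_\xi$ use $2n$ times the perturbed calibration measure, without normalization. Let $\tilde L$ be $L$ evaluated at the first $n$ points of the process, with $\tilde L=1$ if there are fewer than $n$ points.

Since $L\le1$, inequality (13) also holds for $\mathbb E_{\Pi_\xi}\tilde L$. We may now let the small multipliers tend to zero, because $\Pi_\xi$ converges in total variation. Averaging over $\xi$, the mixture $\bar\Pi$ satisfies

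$$
\mathbb E_{\bar\Pi}\tilde L\ge\gamma^2\sum_cq_c\pi_c=\gamma^{5/2}\Delta(q,p)/4.\tag{14}
$$

The ratio $d\bar\Pi/d\Pi_0$ is a product of factors, one for each test bin, which are independent under $\Pi_0$. We bound their second moments, writing $u=2np_c$.

In a light bin, points occur only when the outcome law is unchanged. Given $\zeta_c$, the likelihood ratio is $(1+\zeta_c)^{N_c}e^{-u\zeta_c}$, where $N_c$ is the count. The second moment of the mixture factor is therefore $\mathbb E\exp(u\zeta_c\zeta_c')$, where $\zeta_c'$ is an independent copy of $\zeta_c$. We have

$$
|\zeta_c|\le1,\qquad\mathbb E\zeta_c=0,\qquad\mathbb E\zeta_c^2=\frac{\pi_c}{1-\pi_c}\le\frac{4\pi_c}3.
$$

For $|x|\le1$ and $0\le u\le2$, we have $e^{ux}\le1+ux+1.1u^2x^2$. Hence

$$
\mathbb E\exp(u\zeta_c\zeta_c')\le1+8\pi_c^2(np_c)^2\le\exp\{(\pi_c^*)^2\varphi(np_c)/4\}.
$$

In a heavy bin, the second moment is

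$$
\exp\big\{u\pi_c^2\,\mathbb E[(g_*-1)^2\mid b(X)=c,A=1]\big\}\le\exp\{(\pi_c^*)^2\varphi(np_c)/8\}.
$$

By the constraint in (2), $\mathbb E_{\Pi_0}(d\bar\Pi/d\Pi_0)^2\le e^{1/4}<2$. The Cauchy–Schwarz inequality and (14) give $\mathbb E_{\Pi_0}\tilde L^2\ge\gamma^5\Delta(q,p)^2/32$. Finally, $\mathbb E_{\Pi_0}\tilde L^2\le\mathbb E_PL^2+e^{-n/4}$. ∎

### A.4 Proof of Corollary 1

Validity follows from Theorem 1(a). We have $\hat p_c\ge K^{-3}/M$, and $\varphi(ax)\ge a^2\varphi(x)$ for $0\le a\le1$. Applying Cauchy–Schwarz in (2), with sample size $\lfloor n/2\rfloor$, gives

$$
\Delta(q,\hat p)\le1\wedge C_K\Big(\sum_cq_c^2\Big/\varphi(n/M)\Big)^{1/2}.
$$

Since $\mathbb E\sum_cq_c^2\le1/m+K/M$, it follows that $\mathbb E\Delta(q,\hat p)\le C_K\rho$, after increasing $C_K$.

Next, $\mathbb Eq_c\le K/M$, the pilot is independent of the batch, and $(\hat p_c-\int_cg)^2\le M^{-1}\int_c(\hat g-g)^2$. The second term in Theorem 2(a) thus has expectation at most $K^7\,\mathbb E\|\hat g-g\|_2^2$. The exponential term is absorbed because $\rho\ge n^{-1/2}$. This proves the upper bound.

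For the lower bound, the original calibration probabilities satisfy $\varphi(np_c)\le K^2\varphi(n/M)$, and $|T|\le m\wedge M$. The constant vector $\pi_c=\rho/K$ is therefore feasible in (2) for every batch, and Theorem 2(b) applies.

The histogram is consistent in $L_2$ for every bounded $g$. Indeed, its integrated variance is $O(n^{-1/2})$, and averages over shrinking cubes converge to $g$ in $L_2$. Since $0\le L\le1$, we conclude that $L\to0$ is attainable exactly when $\rho\to0$.

Finally, $\rho\to0$ requires $mn^2/M^2\to\infty$ and $n^2/M\to\infty$. These two conditions also imply $(m\wedge M)n/M\to\infty$, so they are sufficient. Together they state that $M=o(n(\sqrt m\wedge n))$. ∎

### A.5 Proof of Theorem 3

**Part (a).** With probability tending to one, the counts $N'_c$ agree with untruncated Poisson counts, so we work with the latter. Given the weights, they are independent with means $\lambda_c=n'p_c/2$. These are also the means in the second part of the sample. Write

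$$
D(\psi)=\frac1m\sum_c\beta_\psi(\lambda_c),
$$

and let $\widehat D(\psi)$ be the objective in (8). By (5), it is unbiased for $D(\psi)$.

Let $J=\lceil\log m\rceil$. For $j\le J$, let $\hat f_j$ be the fraction of test values with $N_c'=j$, and let $\hat f_{J+1}$ be the fraction with $N_c'>J$. Let $f_j$ be the expectation of $\hat f_j$ given the weights. Then $\mathrm{Var}(\hat f_j)\le f_j/m$, so

$$
\chi^2=\sum_{j=0}^{J+1}\frac{(\hat f_j-f_j)^2}{f_j}\qquad\text{satisfies}\qquad\mathbb E\chi^2\le\frac{J+2}m.
$$

Every feasible $\psi$ has $h_\psi(j)=1$ for $j>J$. By Cauchy–Schwarz and (6), simultaneously for all feasible $\psi$,

$$
|\widehat D(\psi)-D(\psi)|\le\chi\Big(\sum_jh_\psi(j)^2f_j\Big)^{1/2}\le\frac{\chi\sqrt m}{\log m}\sqrt{1+D(\psi)}.\tag{15}
$$

The factor $\chi\sqrt m/\log m$ tends to zero in probability.

Let $r$ attain $\omega_k$, and put $z=n'/(2M)$ and $\psi_0(u)=r(u/z)^2$. By Lemma 1 and the assumed rate, $\psi_0$ is eventually feasible. The total weight is $M(1+o_P(1))$, so $\lambda_c/z=v_c(1+o_P(1))$ uniformly in $c$. The law of large numbers gives $D(\psi_0)\le\omega_k+o_P(1)$. Since $\widehat D(\hat\psi)\le\widehat D(\psi_0)$, (15) implies $D(\hat\psi)\le\omega_k+o_P(1)$.

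Now condition on the weights and the first part of the sample. We have $\sigma\le1/\log m$. No bin is replaced in Step 1, because $V(\hat\psi)/m=\sigma^2\le\sigma$. All test values have score distribution $F$, so $\mathbb E\widehat G(t)=(1-D(\hat\psi))F(t)$. The middle bound in (12) gives $W=o_P(1)$.

Fix $y$ with $(1-\alpha)/(1-\omega_k)<y<1$. With probability tending to one, $\widehat G(t)\ge1-\alpha+2\sigma$ for all $t$ with $F(t)\ge y$, and Step 2 does not return $+\infty$. Then $\hat t<\infty$ and $F(\hat t)\le y$. Letting $y$ decrease to $(1-\alpha)/(1-\omega_k)$ proves (a).

**Part (b).** If $\omega_k=0$, the claim follows from validity. Otherwise, fix $0<\omega<\omega_k$.

*A distribution with a hidden atom.* We construct a finitely supported distribution $\nu$ on $[0,\infty)$ such that $\nu(\{0\})=\omega$ and the moments of $\nu$ and $\mu$ agree up to order $2k+1$.

Define $\Lambda(f)=\int f\,d\mu-\omega f(0)$. Since $\omega_k>0$, the distribution $\mu$ is not concentrated on $k$ or fewer points. For every nonzero polynomial $r$ of degree at most $k$, we therefore have $\int r^2d\mu>0$ and $\int vr^2d\mu>0$. Also $\int r^2d\mu\ge\omega_kr(0)^2$. Hence $\Lambda(r^2)>0$ and $\Lambda(vr^2)>0$.

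It follows that $\langle f,g\rangle=\Lambda(fg)$ is an inner product on polynomials of degree at most $k$. The operator $H$ defined by $\langle Hf,g\rangle=\Lambda(vfg)$ is symmetric and positive definite. It satisfies $Hf=vf$ when $\deg f<k$, so $H^i1=v^i$ for $i\le k$. Writing $j=i+i'$ or $j=i+i'+1$ with $i,i'\le k$, we get

$$
\langle H^j1,1\rangle=\Lambda(v^j)\qquad\text{for }0\le j\le2k+1.
$$

The spectral measure of $H$ at the polynomial $1$ is finitely supported in $(0,\infty)$ and has these moments. Adding the atom $\omega\delta_0$ gives $\nu$.

*The alternative model.* For $y$ uniform on $[-R,R]$, dominated convergence gives

$$
\limsup_{R\to\infty}\mathbb P\{y\in\widehat C_j\}\le\mathbb P\{\mathrm{leb}(\widehat C_j)=\infty\}.
$$

We can therefore choose fixed points $y_1,\dots,y_m$ with $m^{-1}\sum_j\mathbb P\{y_j\in\widehat C_j\}\le\eta+1/m$ under the original model.

In the alternative, draw the weights $v_1,\dots,v_m$ of the test values from $\nu$. If $v_j=0$, make the outcome at that value equal to $y_j$. Leave all other outcome distributions unchanged.

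The guarantee applies to every realization with positive total weight. To see this, replace the zero weights by small positive ones, apply (1) to the resulting model without covariate shift, and take a limit. The total weight is zero with probability at most $\omega^m\to0$.

Let $\Gamma_j$ be the probability of $\widehat C_j$ under the original outcome distribution at $X_{n+j}$. Averaging the guarantee over the weights gives

$$
1-\alpha\le\frac1m\sum_j\mathbb E_\nu\big[\mathbf 1\{v_j=0\}\mathbf 1\{y_j\in\widehat C_j\}+\mathbf 1\{v_j>0\}\Gamma_j\big]+o(1).\tag{16}
$$

*Indistinguishability.* Put $\lambda=2n/M$. In both models, generate the calibration sample as the first $n$ points of a Poisson process whose intensity at each feature value is $\lambda$ times its weight. Both $\mu$ and $\nu$ have mean one, so the process has at least $n$ points with probability tending to one.

Given the counts, the observed outcomes have the same law in both models. The counts at the test values are i.i.d. mixed Poisson variables, and the other counts have the same law in both models.

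View the $\mathrm{Poisson}(u)$ mass function as an element of $\ell_1$. Differentiating in $u$ applies a difference operator, so the $i$-th derivative has norm at most $2^i$. Taylor expansion at $u=0$ and moment matching show that the two laws of a single count are within $O(\lambda^{2k+2})$ in total variation. The laws of the two processes are thus within $O(m\lambda^{2k+2})=o(1)$.

Under the alternative, the conditional probability of $v_j=0$ given the process is zero if the $j$-th test value is seen. This event has probability at most $\lambda\to0$. Otherwise, the conditional probability equals $\omega/\int e^{-\lambda v}d\nu(v)=\omega+o(1)$.

The set $\widehat C_j$ depends only on the process and on independent randomness. We may therefore replace $\mathbf 1\{v_j=0\}$ by $\omega$ and $\mathbf 1\{v_j>0\}$ by $1-\omega$ in (16), at a cost of $o(1)$. We may then replace the alternative law of the process by the original one, again at a cost of $o(1)$. This yields

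$$
1-\alpha\le\omega\,\eta+(1-\omega)\,\mathrm{cov}+o(1).
$$

Letting $\omega\uparrow\omega_k$ completes the proof. ∎
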